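# Learning Path Laws of Jump-Diffusion Processes without Regularity of the Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ independent trajectories of an elliptic jump-diffusion in $\mathbb R^d$, recorded with time step $\Delta$, how accurately can new trajectories be generated? We show that the minimax error in Wasserstein distance on Skorokhod space is $N^{-1/(2d)}+\sqrt\Delta$, up to powers of $\log N$, for all $N$ and $\Delta$. The drift, diffusion matrix, jump coefficient and initial law are unknown, and no continuity is required of any of them. For $d\ge2$, a generator trained by linear programming attains this rate in polynomial time. The lower bound already holds for Brownian motion with a Lipschitz jump coefficient. On the same class, no method learns the law of the discretely observed path uniformly in Kullback–Leibler (KL) divergence.

## 1 Introduction

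**Motivation.** Gao et al. (2025) and Zhao et al. (2026) generate paths of an unknown stochastic differential equation (SDE) by learning its one-step transition kernel and iterating it. The aim is a simulator that needs no model for the coefficients. The KL bound of Zhao et al. (2026) carries a factor equal to the number of time steps and an unquantified approximation error, and they leave uniformity in the time step open. We ask whether a simulator can be accurate uniformly in the time step *and* over coefficients of arbitrary roughness, and at what rate.

**Model.** Let $X=(X_t)_{t\in[0,1]}$ solve
$$
dX_t=b(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int_E\gamma(X_{t-},z)\,\Pi(dt,dz),\qquad X_0\sim\mu_0 . \tag{1}
$$
The coefficients are measurable, and $\Pi$ is a Poisson measure with intensity $dt\,\nu(dz)$ and $\lambda=\nu(E)<\infty$. The times of its atoms are the *Poisson times*. Between them, $X$ follows a continuous Markov process with laws $\mathbb P^0_x$ and transition kernels $P^0_t$. We write $P_t$ for the transition kernels of $X$ and $\mathbf P$ for its law.

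**Objective.** We equip càdlàg paths with the Skorokhod distance
$$\rho(\omega,\omega')=\inf_\vartheta\max\{\|\vartheta-\mathrm{id}\|,\ \|\omega-\omega'\circ\vartheta\|\},$$
where $\vartheta$ ranges over increasing bijections of $[0,1]$ and $\|\cdot\|$ is the supremum norm. A generator whose output has law $\widehat{\mathbf P}$ given the data has risk
$$
\mathcal R_N=\mathbb E\,\mathcal W(\mathbf P,\widehat{\mathbf P}),\qquad 
\mathcal W(\mathbf P,\mathbf Q)=\sup_{f\ 1\text{-Lipschitz for }\rho}\int f\,d(\mathbf P-\mathbf Q).
$$
This risk controls, for example, the laws of running extrema and of the largest jump size.

**Training data.** We observe $N\ge3$ independent copies of $X$ at the times $0,\Delta,\dots,M\Delta=1$.

**Related work and positioning.** Replaying the training paths is very slow: for Brownian motion, the empirical measure converges at the rate $(\log N)^{-1/2}$ in the supremum-norm Wasserstein distance (see He and Yuan, 2026). Minimax results for the coefficients, such as Ella-Mintsa (2025) and Noguchi and Ogihara (2026), need smoothness.

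The closest rates are those of Backhoff et al. (2022, Theorem 6.1) and Bartl and Eckstein (2025, Theorem 1.3). For Markov chains with Wasserstein-Lipschitz kernels they obtain $N^{-1/(d+\max(d,2))}$ up to a logarithm, with constants that grow with the number of steps. Bartl and Eckstein also show that the Markov property alone gives no gain. Here ellipticity replaces Lipschitz continuity, the number of steps is unrestricted, and the exponent does not depend on the ellipticity constant.

We use the splitting construction of Athreya and Ney (1978) and Nummelin (1978), and multiscale comparison in the manner of Dudley (1969) and Weed and Bach (2019). Bertail and Clémençon (2006) approximate the split chain through an estimated transition density, which is unavailable here. Kontoyiannis and Meyn (2017) approximate diffusions by hidden Markov models. Aristoff et al. (2023) coarse-grain dynamics by Markov renewal processes and fit a convolution equation by least squares. Our loss is a constrained $\ell^1$ relative of theirs. Their analysis concerns long decorrelation times rather than sample size.

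**Contribution of this paper.**

- The minimax risk is $N^{-1/(2d)}+\sqrt\Delta$ up to logarithms (Theorems 3.8 and 3.9). The first term is the rate for a distribution on $\mathbb R^{2d}$, so the whole path costs no more than the two endpoints of one jump.
- For $d\ge2$ the rate is attained in polynomial time, without knowledge of any constant of the model.
- Without jumps the first term becomes $N^{-1/\max(d,2)}$, the cost of learning $\mu_0$ alone.
- No uniform KL guarantee exists on the same class (Proposition 3.10).

The main idea is that the Harnack inequality lets the process regenerate from laws that the data themselves sample. The hidden renewal structure then solves a linear equation whose coefficients can be estimated by counting.

**Organization of this paper.** Section 2 builds the generator, Section 3 states the bounds, Section 4 gives examples and Section 5 concludes. The proofs are in the Supplementary Material.

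**Notation.** On $\mathbb R^d$, $|\cdot|$ is the maximum norm. We write $\mathrm{TV}$ for total variation and $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le h$ and $h^2\le2\,\mathrm{TV}$. Set
$$L=\lceil\log N\rceil,\qquad k=L^3,\qquad\kappa=1/L .$$
With $H$ the constant of Section 3.1, $A\lesssim B$ means $A\le CL^aB$ for some $a=a(d)$ and $C=C(d,H)$. A quantity is *negligible* if it is $O(N^{-q})$ for every $q$, with constants depending only on $q,d,H$.

## 2 Markov Renewal Models for Path Generation

**Sketches.** A *scale* is a multiple $s$ of $\Delta$ with $1/N\le s\le L^{-8}$. Given $s$, put
$$\tau=3ks,\qquad m=\lfloor1/\tau\rfloor-2,\qquad n=(m+1)k,\qquad w=L\sqrt\tau .$$
The *cells* are the cubes $\sqrt s\,(i+[0,1)^d)$, $i\in\mathbb Z^d$. Let $\Lambda$ be the set of cells meeting $[-L^2,L^2]^d$, and let $S=|\Lambda|\lesssim s^{-d/2}$. Let $Z_l$ be the cell of $X_{3sl}$, and call $\{ik,\dots,(i+1)k-1\}$ *block* $i$.

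The *sketch* of $X$ is $V=(Z_{ik})_{0\le i<m}$. Its step path $\omega(V)$ moves at time $i\tau$ to the centre of entry $i$, projected on $[-L^2,L^2]^d$, and is otherwise constant. The sketch at scale $4s$ is a function of the sketch at scale $s$, called its *coarsening*.

**Reading a sequence of cells.** The *reader* is an automaton with states $\mathcal Y=\{\partial\}\cup(\mathbb Z/k\mathbb Z\times\Lambda\times\Lambda)$. It starts at $Y_{-1}=\partial$, and after reading $Z_0,\dots,Z_l$ it is in state
$$Y_l=(l\bmod k,\ Z_{k\lfloor l/k\rfloor},\ Z_l).$$
Thus $Y_{l+1}$ is a fixed function of $(Y_l,Z_{l+1})$, and the reader can be run from any state on any word of cells. It dies if it reads a cell outside $\Lambda$. We write $c(y)$ for the last coordinate of $y$, and $c(\partial)=\partial$.

**Estimation function class.** For arrays $A=(A_r(y,y'))$ indexed by $1\le r\le k$ and $y,y'\in\mathcal Y$, define
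$$(A*B)_r=\sum_{i=1}^{r-1}A_iB_{r-i},\qquad \|A\|_y=\sum_{r,y'}|A_r(y,y')| .$$
Let $\mathcal F$ be the set of arrays $F\ge0$ with $F_r(\cdot,\partial)=0$ and $\|F\|_y\le1$ for all $y$.

Each $F\in\mathcal F$ defines a walk. It starts at $(l,y)=(-1,\partial)$, moves to $(l+r,y')$ with probability $F_r(y,y')$, and stops once $l\ge mk$. Since $r\le k$, it visits each of the blocks $0,\dots,m$. It outputs the sketch whose entry $i$ is the middle coordinate of its first state in block $i$. With the missing mass of a row, the walk fails and outputs a fixed default sketch. Let $Q_F$ be the law of the output.

**Pooled windows.** A *visit* to $c\in\Lambda$ is a training path together with an index $0\le l<n$ such that $Z_l=c$. With $t=3sl$, the visit is *accepted* if
$$|X_{t+s}-X_t|\le\sqrt s .\tag{2}$$
An accepted visit supplies a *word* of $c$, made of the cells of $X_{t+(3r-1)s}$, $1\le r\le k$. All these times are observation times. Each training path also supplies one word $(Z_0,\dots,Z_{k-1})$ of $\partial$.

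Let $N_c$ be the number of words of $c$. Let $\widehat U_r(y,y')$ be $\kappa$ times the fraction of words of $c(y)$ whose first $r$ letters drive the reader from $y$ to $y'$. It is zero if there are no words.

**Renewal loss.** The estimator $\widehat F$ minimizes over $\mathcal F$ the loss
$$
\mathcal L_N(F)=\sum_{c\in\Lambda\cup\{\partial\}}\frac{N_c}{N}\max_{y:\,c(y)=c}\big\|\widehat U-F-\widehat U*F\big\|_y .\tag{3}
$$
This is a linear program.

**Coarse-to-fine path generation.** Let $\varepsilon=\max(N^{-1/(2d)},\sqrt\Delta)$. If $\varepsilon>L^{-8}/4$, output the zero path. Otherwise let $s_J\le2\varepsilon^2$ be the least multiple of $\Delta$ that is at least $\varepsilon^2$. Put $s_j=4^{J-j}s_J$, with $J$ chosen so that $\varepsilon\le s_0<4\varepsilon$. An index $j$ refers to the scale $s_j$.

1. Draw $\widehat V_0\sim Q_{\widehat F_0}$.
2. For $j=1,\dots,J$, draw $\widehat V_j$ from $Q_{\widehat F_j}$ conditioned on having coarsening $\widehat V_{j-1}$. If that event has probability zero, choose $\widehat V_j$ arbitrarily.
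3. With $\widehat\omega_j=\omega(\widehat V_j)$, call level $j$ *violated* if $\rho(\widehat\omega_{j-1},\widehat\omega_j)>4w_{j-1}$. Output $\widehat\omega_{j-1}$ for the first violated $j$, and $\widehat\omega_J$ if there is none.

Since $S\lesssim\sqrt N$, each linear program has $\lesssim N^2$ variables and constraints. Step 2 constrains only the moves that enter a new block, so a backward recursion samples it. The distance in step 3 is found by dynamic programming over the interleavings of the two sets of breakpoints. For fixed $d$, training and sampling therefore take time polynomial in $N$.

## 3 Theoretical Analysis

We first show that the sketch is, up to a negligible error, the output of a walk from $\mathcal F$. We then bound the error of $\widehat F$ at one scale and combine the scales.

### 3.1 Assumptions

Fix $H\ge2$.

**Assumption 3.1.** For every $x\in\mathbb R^d$ and $0<s\le(1+|x|)^{-2}$,
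$$\mathbb P^0_x\Big(\sup_{t\le s}|X_t-x|>r\Big)\le He^{-r^2/(Hs)}\qquad(r>0),\tag{4}$$
$$P^0_s(x',\cdot)\le H\,P^0_t(x,\cdot)\qquad\big(|x'-x|\le2\sqrt s,\ t\in\{2s,3s\}\big).\tag{5}$$

**Assumption 3.2.** $\lambda\le H$ and $\mathbb E\exp(\|X\|/H)\le H$.

Inequality (5) is the parabolic Harnack inequality. Assumption 3.1 concerns only the motion between jumps, and it holds for uniformly elliptic diffusions with a constant that involves no modulus of continuity (Section 4). The jumps are restricted only by Assumption 3.2.

Let $\mathcal P_H$ be the class of models satisfying both assumptions, and $\mathcal P^0_H$ its subclass with $\lambda=0$. In Sections 3.2 and 3.3 the model is in $\mathcal P_H$, $s$ is a scale, and $N\ge N_0(d,H)$.

### 3.2 Localization and Splitting

Two cells are *near* if they contain points at distance at most $w$. Each cell has $\lesssim1$ near cells.

For the case $d=1$ we also need the *erased sketch* $V^\times$. It is obtained from $V$ by replacing entry $i$ with the symbol $\times$ whenever some $Z_l$ in block $i$ is not near $Z_{ik}$. Its step path skips the erased entries and is zero before the first retained one.

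**Lemma 3.3.**

(a) Outside an event of negligible probability, $\|X\|\le L^2$, and $|X_t-X_u|\le w$ whenever $0\le t-u\le4\tau$ and $(u,t]$ contains no Poisson time.

(b) $\mathbb P(\rho(X,\omega(V))>2w)$ is at most $C\lambda\tau$ plus a negligible term. The same holds for $V^\times$.

The jumps can destroy (5) for $P_t$. The acceptance test (2) restores it, up to an event that requires two jumps. Define
$$A(x,B)=\mathbb P_x\big(|X_s-x|\le\sqrt s,\ X_{2s}\in B\big).$$
Define $A^\circ(x,B)$ in the same way, requiring in addition that at least one of $(0,s]$ and $(s,2s]$ contain no Poisson time.

**Lemma 3.4.** There is $p=p(H)\in(0,1]$ such that, for all $x,x'$ in the same cell of $\Lambda$,
$$A^\circ(x,\mathbb R^d)\ge p,\qquad (A-A^\circ)(x,\mathbb R^d)\le\lambda^2s^2,\qquad A^\circ(x',\cdot)\le6H\,P_{3s}(x,\cdot).$$

Hence, once $L\ge6H/p$, every normalized finite sum $\pi_c$ of measures $A^\circ(x',\cdot)$ with $x'\in c$ satisfies
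$$\kappa\,\pi_c\le P_{3s}(x,\cdot)\qquad(x\in c).\tag{6}$$

Take any probability measures $(\pi_c)_{c\in\Lambda}$ satisfying (6), and put $\pi_\partial=\mu_0$. Consider a Markov chain with initial law $\pi_{c(y)}$ and kernel $P_{3s}$. Let $U_r(y,y')$ be $\kappa$ times the probability that its first $r$ cells drive the reader from $y$ to $y'$. Put $o(c)=\sum_{0\le l<n}\mathbb P(Z_l=c)$ and $o(\partial)=1$.

**Proposition 3.5.** Some $F^\star\in\mathcal F$ satisfies $U=F^\star+U*F^\star$. For every $F\in\mathcal F$, up to a negligible term,
$$
\mathrm{TV}(\mathrm{Law}(V),Q_F)\le2\sum_{c\in\Lambda\cup\{\partial\}}o(c)\max_{y:\,c(y)=c}\|U-F-U*F\|_y .\tag{7}
$$

The right side vanishes at $F^\star$. The approximation error is therefore negligible, however rough the coefficients are.

### 3.3 Sketch Estimation Error

**Theorem 3.6.** If $d\ge2$, the minimizer of (3) satisfies
$$\mathbb E\,\mathrm{TV}(\mathrm{Law}(V),Q_{\widehat F})\lesssim s^{-d/2}N^{-1/2}+s .$$

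If computation is not a concern, selection by tests gives the bounds needed for the remaining cases.

**Proposition 3.7.**

(a) On $\mathcal P^0_H$, the law of $V$ can be estimated with $\mathbb Eh^2\lesssim s^{-d/2}/N$.

(b) On $\mathcal P_H$, the law of $V^\times$ can be estimated with $\mathbb Eh^2\lesssim s^{-d}/N$. If $4s$ is also a scale, so can the joint law of the erased sketches at scales $4s$ and $s$.

### 3.4 Wasserstein Bounds for Generated Path Laws

**Theorem 3.8.** There are $a=a(d)$ and $C=C(d,H)$ such that the following hold for all $N\ge3$ and $M\ge1$.

(i) For $d\ge2$, the polynomial-time generator of Section 2 satisfies
$$\sup_{\mathcal P_H}\mathcal R_N\le C(\log N)^a\big(N^{-1/(2d)}+\sqrt\Delta\big).$$

(ii) For $d=1$, a generator based on Proposition 3.7(b) satisfies the same bound.

(iii) For every $d$, a generator based on Proposition 3.7(a) satisfies
$$\sup_{\mathcal P^0_H}\mathcal R_N\le C(\log N)^a\big(N^{-1/\max(d,2)}+\sqrt\Delta\big).$$

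### 3.5 Lower Bounds

Let $H\ge H_0(d)$ be large enough. In this section $N\ge3$ and $M\ge1$ are arbitrary.

**Theorem 3.9.** There is $c_d>0$ such that the following hold for every generator.

(i) We have
$$\sup_{\mathcal P_H}\mathcal R_N\ge c_d\Big(N^{-1/(2d)}+\frac{\sqrt\Delta}{\log N}\Big).$$
This remains true on the subclass with $X_0=0$, $b=0$, $\sigma=I_d$, $\lambda=1$, $|\gamma|\le5$ and $\gamma$ 1-Lipschitz in $x$.

(ii) If $\gamma$ in that subclass may also depend on $t$, and is 1-Lipschitz in $(t,x)$, the worst-case risk is at least $c_dN^{-1/(2d+1)}$.

(iii) We have $\sup_{\mathcal P^0_H}\mathcal R_N\ge c_dN^{-1/\max(d,2)}$.

By (i), the Lipschitz conditions of Zhao et al. (2026, Assumption 3.1) do not improve the rate. By (ii), time homogeneity, which justifies pooling, does improve the exponent.

Finally, the KL risk studied in that paper cannot be made uniformly small. Let $P_{0:M}$ be the law of the observed path.

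**Proposition 3.10.** Every estimator $\widehat P$ satisfies $\sup\mathbb E\,\mathrm{KL}(P_{0:M}\|\widehat P)\ge1/400$. The supremum is over models with $X_0=0$, $b=0$, $\lambda=0$ and smooth $\sigma$ such that $\frac23I_d\le\sigma\sigma^\top\le2I_d$.

## 4 Examples

**Elliptic SDEs.** Suppose $K^{-1}I_d\le\sigma\sigma^\top\le KI_d$ and $|b(x)|\le K(1+|x|)$. Gronwall's lemma and the exponential martingale inequality give (4). For smooth coefficients, (5) is the theorem of Krylov and Safonov (1980) applied to $(t,y)\mapsto P^0_tf(y)$ with $f\ge0$. The condition $s\le(1+|x|)^{-2}$ keeps the rescaled drift bounded, so $H$ depends only on $d$ and $K$.

Both inequalities pass to weak limits. They therefore hold for continuous $\sigma$ and measurable $b$ (Stroock and Varadhan, 1979). For measurable $\sigma$, they hold for every Markov solution obtained as a limit of mollified equations. This includes cases with $d\ge3$ in which the coefficients do not even determine the law (Nadirashvili, 1997).

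**Heterogeneous media.** The proofs do not use that the motion between jumps solves an SDE. It may have generator $\frac12\nabla\cdot(a\nabla)$ with $a$ symmetric, measurable, bounded and uniformly elliptic. Assumption 3.1 then follows from Moser (1964) and Aronson (1967). No periodicity or separation of scales is needed.

**Jumps.** For the SDEs above, Gronwall's lemma gives Assumption 3.2 if $|\gamma(x,z)|\le g(z)$ and both $g$ (under $\nu$) and $|X_0|$ have an exponential moment. The jump law may be singular and may depend on $x$ in any measurable way.

In the synthetic example of Zhao et al. (2026), $\gamma$ grows linearly in $x$ and $\|X\|$ has moments of all orders. The upper-bound proofs use the exponential moment only to make $\mathbb E[\|X\|;\|X\|>L^2]$ negligible. Taking $L=\lceil N^\eta\rceil$ thus covers that example for every $\eta>0$, with $N^{a\eta}$ in place of $(\log N)^a$ and a constant depending on $\eta$ and the moments.

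## 5 Conclusion

The path law of an elliptic jump-diffusion can be learned at the same rate for measurable coefficients as for Lipschitz ones, uniformly in the sampling step. For $d\ge2$, pooled counts over short windows and one linear program per scale suffice.

**Limitation.** The jumps have finite activity and light tails. The logarithmic factors and constants are large, and we report no experiments. The generators in Theorem 3.8(ii) and (iii) are not claimed to run in polynomial time. Without jumps, the bounds are shown to match only when $\sqrt\Delta\le N^{-1/\max(d,2)}$. Whether a score network trained on one-step increments can attain these rates remains open.

# Supplementary Material

## A Detailed Proofs

### A.1 Proofs of Section 3.2

**Proof of Lemma 3.3.** (a) Assumption 3.2 gives $\mathbb P(\|X\|>L^2)\le He^{-L^2/H}$. Call $\theta\in[0,1]$ a starting time if it is a multiple of $\tau$ or a Poisson time. Their expected number is at most $N+1+H$.

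Condition on the Poisson times. If $|X_\theta|\le L^2$, then $5\tau\le15L^{-5}\le(1+|X_\theta|)^{-2}$ for large $N$. By (4), except with probability $He^{-L^2/(20H)}$, the path stays within $w/2$ of $X_\theta$ at all times in $[\theta,\theta+5\tau]$ that precede the next Poisson time. Take a union bound. Given $u$ and $t$, apply this to the last starting time $\theta\le u$.

(b) Exclude also the event that $[0,\tau]\cup[1-4\tau,1]$ contains a Poisson time or that two Poisson times are within $2\tau$ of each other. Its probability is at most $5\lambda\tau+2\lambda^2\tau$.

By (a), entry $i$ can be erased only if $(i\tau,(i+1)\tau]$ contains a Poisson time. So the first and last entries are retained, and no two consecutive entries are erased. For either sketch, the retained times $0=u_0<\dots<u_q=(m-1)\tau$ have gaps at most $2\tau$, and $u_q>1-4\tau$. Each $(u_{i-1},u_i]$ contains at most one Poisson time, and $(u_q,1]$ contains none.

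Let $v_i$ be the Poisson time in $(u_{i-1},u_i]$ if there is one, and $v_i=u_i$ otherwise, with $v_0=0$. Let $\vartheta$ be piecewise linear with $\vartheta(v_i)=u_i$ and $\vartheta(1)=1$. Then $\|\vartheta-\mathrm{id}\|\le2\tau$. For $t\in[v_i,v_{i+1})$, or $t\in[v_q,1]$ when $i=q$, part (a) gives $|X_t-X_{u_i}|\le w$. At such $t$, the step path composed with $\vartheta$ is within $\sqrt s$ of $X_{u_i}$. Hence the distance is at most $\max(2\tau,w+\sqrt s)\le2w$. ∎

**Proof of Lemma 3.4.** Points of cells in $\Lambda$ satisfy $s\le(1+|x|)^{-2}$, so Assumption 3.1 applies to them. Let $B=\{y:|y-x|\le\sqrt s\}$, and choose $i=i(H)$ with $He^{-2^i/H}\le\frac12$. By (4), $P^0_{2^{-i}s}(x,B)\ge\frac12$. Applying (5) $i$ times with $x'=x$ gives $P^0_s(x,B)\ge H^{-i}/2$. Requiring no Poisson time in $(0,s]$ proves the first claim with $p=e^{-H}H^{-i}/2$.

The second claim holds because each of the two intervals must contain a Poisson time.

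For the third, separate the cases according to which interval is free of Poisson times:
$$
A^\circ(x',\cdot)\le P^0_sP_s(x',\cdot)+\int_{|y-x'|\le\sqrt s}P_s(x',dy)\,P^0_s(y,\cdot)
\le H\,P^0_{2s}P_s(x,\cdot)+H\,P^0_{3s}(x,\cdot).
$$
The last step is (5), since $|y-x|\le2\sqrt s$. Now $P^0_t\le e^{\lambda t}P_t$, and $3\lambda s\le1$ for large $N$. The sum is thus at most $2eH\,P_{3s}(x,\cdot)$. ∎

**Proof of Proposition 3.5.** Construct a chain $(\xi_l)$ with $\xi_0\sim\mu_0$ as follows. At step $l$, toss a coin $\eta_l$ with success probability $\kappa$, independently of the past. If $\xi_l=x\in c\in\Lambda$, draw $\xi_{l+1}$ from $\pi_c$ when $\eta_l=1$, and from $(P_{3s}(x,\cdot)-\kappa\pi_c)/(1-\kappa)$ when $\eta_l=0$. Outside $\Lambda$, use $P_{3s}$ and ignore the coin. By (6) this is well defined, and $(\xi_l)$ has the law of $(X_{3sl})$.

Call $-1$ and each $l$ with $\eta_l=1$ a *renewal*. After a renewal with reader state $y$, the future depends on the past only through $y$. For any $y\in\mathcal Y$, let $F^\star_r(y,y')$ be the probability that, starting from such a renewal, the next one occurs $r$ steps later in state $y'$. Then $F^\star\in\mathcal F$.

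Each coin is independent of the chain up to its own time. So $U_r(y,y')$ is the probability of some renewal $r$ steps later in state $y'$. Decomposing at the last and at the first intermediate renewal gives
$$U=F^\star+U*F^\star=F^\star+F^\star*U .\tag{8}$$

The renewals form the walk of $F^\star$. This walk outputs $V$ unless the reader dies or a gap exceeds $k$. These events are negligible, by Lemma 3.3(a) and because $(1-\kappa)^k\le e^{-L^2}$.

Let $g(y)$ be the expected number of times this walk is in state $y$ at a time $l<mk$. Couple it with the walk of $F$ so that, while they agree, both make the move $(r,y')$ with probability $\min(F^\star_r(y,y'),F_r(y,y'))$. Up to a negligible term,
$$\mathrm{TV}(\mathrm{Law}(V),Q_F)\le\sum_yg(y)\,\|F^\star-F\|_y .\tag{9}$$

Put $R=U-F-U*F$. By (8), $F^\star*R=U-F^\star-U*F$, so
$$F^\star-F=R-F^\star*R .$$
The right side of (9) is therefore at most $\sum_y(g(y)+g'(y))\|R\|_y$, where $g'(y')=\sum_{y,r}g(y)F^\star_r(y,y')$. Both $g$ and $g'$ count renewals before time $n$. The sum of either over $\{y:c(y)=c\}$ is thus at most $o(c)$, which proves (7). ∎

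### A.2 Proofs of Section 3.3

**Proof of Theorem 3.6.**

*Step 1: regeneration laws chosen from the data.* Let $x_v=X_{3sl}$ be the position at visit $v$. Summing over all visits to $c$, accepted or not, define $N_c^\circ$ and the probability measure $\pi_c$ by
$$N_c^\circ\,\pi_c=\sum_vA^\circ(x_v,\cdot).$$
If $c$ has no visit, put $N_c^\circ=0$ and normalize $A^\circ(x,\cdot)$ for an arbitrary $x\in c$. These laws satisfy (6). Proposition 3.5 holds for every such family, so it applies for each realization of the data. Let $U$ and $F^\star$ be the resulting arrays, and put
$$D=\sum_c\frac{N_c}N\max_{y:\,c(y)=c}\|\widehat U-U\|_y .$$

Let $\mathcal L$ be the loss (3) with $U$ in place of $\widehat U$. For $F\in\mathcal F$ we have $\|B*F\|_y\le\|B\|_y$ for every array $B$, so $|\mathcal L-\mathcal L_N|\le2D$ on $\mathcal F$. Since $\mathcal L(F^\star)=0$, it follows that $\mathcal L(\widehat F)\le4D$.

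*Step 2: comparing the weights.* For $c\in\Lambda$, the count $N_c$ is a sum of $N$ independent variables in $[0,n]$, and $\mathbb EN_c\ge Np\,o(c)$. If $Np\,o(c)\ge8nL^2$, Chernoff's bound gives $N_c\ge Np\,o(c)/2$ except with probability $e^{-L^2}$. So, outside a negligible event,
$$o(c)\le\frac{2N_c}{pN}+\frac{8nL^2}{pN}\qquad\text{for all }c .$$
Every residual norm in (7) is at most $2k+1$. Hence
$$\mathbb E\,\mathrm{TV}(\mathrm{Law}(V),Q_{\widehat F})\lesssim\mathbb ED+Sn/N .\tag{10}$$

*Step 3: reduction to triples of cells.* At most one block starts within $r\le k$ letters. If the reader survives $r$ letters from $y$, its state is therefore determined by $y$, the $r$-th letter, and the $i$-th letter for one index $i=i(y,r)\le r$.

Fix $i\le r$. Let $N(c,c',c'')$ count the words of $c$ whose first $r$ letters lie in $\Lambda$ and whose letters $i$ and $r$ are $c'$ and $c''$. Let $G_c(c',c'')$ be the probability of the same event for the chain started from $\pi_c$. Then $ND$ is at most the sum, over the at most $k^2$ pairs $(i,r)$, of
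$$\Sigma=\sum_{c,c',c''}\big|N(c,c',c'')-N_c\,G_c(c',c'')\big| .$$
The terms with $c=\partial$ are centred multinomial counts. By Cauchy–Schwarz they contribute at most $S\sqrt N$ to $\mathbb E\Sigma$.

For $c\in\Lambda$, each count is a sum of indicators indexed by a path and a time $l$. Let $\bar N(c,c',c'')$ and $\bar N_c$ be the sums of their conditional expectations given that path up to time $3sl$. By the Markov property, these expectations are integrals against $A(x_v,\cdot)$. With $A^\circ$ in place of $A$, the two sums would be exactly $N^\circ_cG_c(c',c'')$ and $N^\circ_c$. There are at most $Nn$ visits, so by Lemma 3.4 the terms with $c\in\Lambda$ total at most
$$
\sum_{c,c',c''}|N(c,c',c'')-\bar N(c,c',c'')|+\sum_c|N_c-\bar N_c|+2\lambda^2s^2Nn .\tag{11}
$$

*Step 4: martingale bounds.* Let $K$ be one of these counts and $\bar K$ its compensator. The indicator at time $l$ is determined by time $3s(l+k)$. Splitting by $l\bmod k$ writes $K-\bar K$ as $k$ sums of martingale differences. Therefore
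$$\mathbb E|K-\bar K|\le\min\big(\sqrt{k\,\mathbb EK},\ 2\,\mathbb EK\big).\tag{12}$$

Classify the triples by how many of the pairs $(c,c')$ and $(c',c'')$ are not near. On the event of Lemma 3.3(a), each such pair requires its own Poisson time in a window of length $\tau$. Up to negligible terms, and using $n\tau\le k$, this gives:

| Pairs not near | Number of triples | Total expected count |
|---|---|---|
| 0 | $\lesssim S$ | $\le Nn$ |
| 1 | $\lesssim S^2$ | $\le Nn\lambda\tau\lesssim N$ |
| 2 | $\le S^3$ | $\le Nn\lambda^2\tau^2\lesssim Ns$ |

Use the first bound in (12) and Cauchy–Schwarz for the first two rows and for the second sum in (11). Use the second bound for the last row. The result is
$$\mathbb ED\lesssim\sqrt{Sn/N}+S/\sqrt N+s .$$

For $d\ge2$, both $S$ and $n\le1/s$ are $\lesssim s^{-d/2}$. With $\delta=s^{-d/2}N^{-1/2}$, the right side of (10) is thus $\lesssim\delta+\delta^2+s$. The term $\delta^2$ can be dropped because $\mathrm{TV}\le1$. ∎

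**Proof of Proposition 3.7.** We use the following consequence of Birgé (2006). Given $N$ independent observations with law $P$ and a finite family $\mathcal M$ of laws, some estimator $\widehat Q\in\mathcal M$ satisfies
$$\mathbb Eh^2(P,\widehat Q)\le C\Big(\min_{Q\in\mathcal M}h^2(P,Q)+\frac{1+\log|\mathcal M|}N\Big)\tag{13}$$
with a universal constant $C$. Fix any family satisfying (6), and its split chain.

(a) Let $\mathcal E$ be the set of triples $(r,y,y')$ such that the cells appearing in $y$ and $y'$ are pairwise near. Then $|\mathcal E|\lesssim S$. Let $\mathcal M$ consist of the laws $Q_F$ with $F\in\mathcal F$ supported on $\mathcal E$ and with entries in $2^{-L^2}\mathbb Z$. This family does not depend on the model, and $\log|\mathcal M|\lesssim S$.

The cells in one move of the true walk are observed within a time span $2\tau$. Since $\lambda=0$, Lemma 3.3(a) shows that the expected number of moves outside $\mathcal E$ is negligible. Restrict $F^\star$ to $\mathcal E$ and round it down to the grid. Rounding adds at most $(n+1)|\mathcal E|2^{-L^2}$ to (9). So the minimum in (13) is negligible, and (a) follows.

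(b) Use a reader whose state records $l\bmod4k$, the current cell, and two further items for each of the scales $s$ and $4s$:

- a marker, equal to the first cell of the current block if all cells of that block read so far are near it, and equal to $\times$ otherwise;
- a bit telling whether the previous entry was erased.

The items for scale $4s$ are updated when $l\in4\mathbb Z$. Count as renewals only $-1$ and the times $l\in4\mathbb Z$ with $\eta_l=1$. They still form a walk with a kernel $F^\star$, and a gap larger than $k$ still has negligible probability.

At such a renewal, each marker is either $\times$ or near the current cell at its own scale. Only $\lesssim S$ states can therefore occur, and only $\lesssim S^2$ triples $(r,y,y')$.

At either scale, entry $i$ is determined by the marker at a renewal in block $i$ and the bit at a renewal in block $i+1$. Let $m'$ be the value of $m$ at scale $4s$. Since $4m'\le m$, the walk visits all the required blocks before it stops. It thus determines both erased sketches, and the coupling proof of (9) applies unchanged. Rounding as in (a) gives a family with $\log|\mathcal M|\lesssim S^2$ and a negligible minimum in (13). For $V^\times$ alone, omit the items for scale $4s$. ∎

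### A.3 Proof of Section 3.4

We analyse a slightly more general generator. Let $V_j$ be the plain or erased sketches at scales $s_j=4^{J-j}s_J$, and put
$$\omega_j=\omega(V_j),\qquad\beta_j=\mathbb P(\rho(X,\omega_j)>2w_j).$$
Let $Q_0$ approximate the law of $V_0$, and for $j\ge1$ let $Q_j$ approximate the law of $(V_{j-1},V_j)$. Denote the total variation errors by $e_j$, and put $T_j=2\sum_{i\le j}e_i$.

Draw $\widehat V_0\sim Q_0$ and $\widehat V_j\sim Q_j(\cdot\mid\widehat V_{j-1})$. Fix $j_0$, and apply step 3 of the generator only to the levels $j>j_0$. Section 2 is the case of plain sketches with $j_0=0$.

**Lemma A.1.** The laws of $(V_{j-1},V_j)$ and $(\widehat V_{j-1},\widehat V_j)$ are within $T_j$ in total variation. The analogous statement holds for $h$. Moreover,
$$
\mathcal W(\mathbf P,\widehat{\mathbf P})\lesssim\mathcal W\big(\mathrm{Law}(\omega_{j_0}),\mathrm{Law}(\widehat\omega_{j_0})\big)+\sum_{j=0}^J\sqrt{s_j}\,e_j+\sum_{j\ge j_0}\beta_j+\sqrt{s_J}.\tag{14}
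$$

*Proof.* The generated pair and $Q_j$ share their conditional kernel, so their distance equals that of their first marginals. By the triangle inequality, the distance between the true and generated pairs is at most $2e_j$ plus the distance between the laws of $V_{j-1}$ and $\widehat V_{j-1}$. Induction gives the first claim, for both metrics.

Let $f$ be 1-Lipschitz and vanish at the zero path. Put
$$g_j=(f(\omega_j)-f(\omega_{j-1}))\,\mathbf 1\{\rho(\omega_{j-1},\omega_j)\le4w_{j-1}\},$$
and define $\widehat g_j$ likewise from the generated pair. Both are bounded by $8w_j$. The value of $f$ at the output is
$$f(\widehat\omega_{j_0})+\sum_{j>j_0}\widehat g_j\,\mathbf 1\{\text{no level }i\text{ with }j_0<i<j\text{ is violated}\}.$$
The true pair violates level $i$ with probability at most $\beta_{i-1}+\beta_i$, and the generated pair with probability at most $\beta_{i-1}+\beta_i+T_i$. We modify the $j$-th term in three stages and bound the change in its expectation.

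- Removing the last indicator costs at most $8w_j\sum_{j_0<i<j}(\beta_{i-1}+\beta_i+T_i)$.
- Replacing $\widehat g_j$ by $g_j$ costs at most $16w_jT_j$.
- Removing the truncation in $g_j$ costs at most $2L^2(\beta_{j-1}+\beta_j)$.

Replacing $\widehat\omega_{j_0}$ by $\omega_{j_0}$ costs at most the first term of (14). The sum then telescopes to $\mathbb Ef(\omega_J)$, which is within $2w_J+2L^2\beta_J$ of $\mathbb Ef(X)$, up to a negligible term. Finally $J\lesssim1$ and $w_jT_j\lesssim\sum_{i\le j}\sqrt{s_i}\,e_i$. ∎

**Proof of Theorem 3.8.** Let $\varepsilon$ be the larger of the two terms in the claimed rate. If $\varepsilon>L^{-8}/4$, the zero path has risk at most $\mathbb E\|X\|\lesssim\varepsilon$. Generated paths are bounded by $L^2$, so the values $N<N_0$ are absorbed in $C$. In the remaining cases take $s_J\in[\varepsilon^2,2\varepsilon^2]$ as in Section 2, and apply Lemma A.1 conditionally on the data.

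(i) Here $j_0=0$ and $\varepsilon\le s_0<4\varepsilon$, so $\beta_j\lesssim\varepsilon$ by Lemma 3.3. Since $N^{-1/2}\le\varepsilon^d$, Theorem 3.6 gives $\mathbb Ee_j\lesssim(\varepsilon/\sqrt{s_j})^d+\varepsilon$. The first term of (14) is at most $2L^2e_0$, and $\mathbb Ee_0\lesssim\varepsilon^{d/2}+\varepsilon\lesssim\varepsilon$ because $d\ge2$. Also
$$\sqrt{s_j}\,\mathbb Ee_j\lesssim\varepsilon\,(\varepsilon/\sqrt{s_j})^{d-1}+\varepsilon\lesssim\varepsilon .$$

(ii) Use erased sketches, and choose $J$ so that $L^{-8}/4<s_0\le L^{-8}$. Let $j_0$ satisfy $\varepsilon\le s_{j_0}<4\varepsilon$. By Proposition 3.7(b), the Hellinger error $h_j$ of $Q_j$ satisfies $\mathbb Eh_j^2\lesssim\varepsilon^2/s_j$. The last three terms of (14) therefore have expectation $\lesssim\varepsilon$.

For the first term, the identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ gives
$$|\mathbb E_pg-\mathbb E_qg|\le2h(p,q)\,(\mathbb E_pg^2)^{1/2}+h^2(p,q)\sup|g| .$$
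Apply this to the true and generated pairs with $g=f(\omega_j)-f(\omega_{j-1})$, for $1\le j\le j_0$. We have $|g|\le2L^2$, and $\mathbb E_pg^2\lesssim s_j$ by Lemma 3.3(b), uniformly in $f$. By Lemma A.1, the Hellinger distance $\bar h_j$ between the two pairs satisfies $\mathbb E\bar h_j^2\lesssim\varepsilon^2/s_j$. Level $j$ thus contributes
$$\lesssim\sqrt{s_j}\,\mathbb E\bar h_j+\mathbb E\bar h_j^2\lesssim\varepsilon+\varepsilon^2/s_j\lesssim\varepsilon .$$
Level $0$ contributes at most $2L^2\,\mathbb Eh_0\lesssim\varepsilon$.

(iii) Use plain sketches, $j_0=0$ and $L^{-8}/4<s_0\le L^{-8}$. All $\beta_j$ are negligible because $\lambda=0$. Proposition 3.7(a) gives $\mathbb Ee_j\lesssim s_j^{-d/4}N^{-1/2}$. Thus $\mathbb Ee_0\lesssim N^{-1/2}\le\varepsilon$, and
$$\sqrt{s_j}\,\mathbb Ee_j\lesssim s_j^{(2-d)/4}N^{-1/2}\le\varepsilon .$$
The last step uses $s_j\le1$ if $d\le2$, and $s_j\ge\varepsilon^2\ge N^{-2/d}$ otherwise. ∎

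### A.4 Proofs of Section 3.5

**Proof of Theorem 3.9.** Let $x\mapsto\Gamma(x)$ be a family of finite sets containing $0$ that is 1-Lipschitz for the Hausdorff distance. The functional
$$f_\Gamma(\omega)=\sup_{0<t\le1}\mathrm{dist}\big(\omega_t-\omega_{t-},\,\Gamma(\omega_{t-})\big)$$
is 3-Lipschitz for the supremum norm and invariant under time changes. It is therefore 3-Lipschitz for $\rho$. The models used for (i) have $X_0=0$, $b=0$, $\sigma=I_d$ and $\lambda=1$, and they lie in $\mathcal P_H$ for $H\ge H_0(d)$.

*(i) The term $N^{-1/(2d)}$.* Let $q=\lceil(2N)^{1/(2d)}\rceil$. Partition $[0,1]^d$ into $q^d$ cubes $B$, and put $\psi_B(x)=\mathrm{dist}(x,\mathbb R^d\setminus B)\le1/(2q)$. Let $\nu$ be uniform on $E=\{2+2i/q:0\le i<q\}^d$. For $\theta\in\{0,1\}^K$, indexed by the $K=q^{2d}$ pairs $(B,z)$, define
$$\gamma_\theta(x,z)=z+\sum_B\theta_{B,z}\,\psi_B(x)\,\mathbf e_1,\qquad\Gamma_\theta(x)=\{0\}\cup\gamma_\theta(x,E),$$
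where $\mathbf e_1$ is the first basis vector. Each $\gamma_\theta$ is 1-Lipschitz in $x$ and bounded by 5.

Under $\mathbf P_\theta$, $f_{\Gamma_\theta}=0$ almost surely. Under $\mathbf P_{\theta'}$, suppose the first jump leaves from $x\in B$ with mark $z$, where $\theta_{B,z}\ne\theta'_{B,z}$. Then $f_{\Gamma_\theta}\ge\psi_B(x)$.

The departure point of the first jump is independent of its mark and has sub-density $\int_0^1e^{-t}\varphi_t(x)\,dt$, where $\varphi_t$ is the $\mathcal N(0,tI_d)$ density. This is bounded below on $[0,1]^d$. Since $\int\psi_B$ is of order $q^{-d-1}$,
$$\mathcal W(\mathbf P_\theta,\mathbf P_{\theta'})\ge c\,q^{-2d-1}\,\mathrm{Ham}(\theta,\theta'),\tag{15}$$
where $\mathrm{Ham}$ is the Hamming distance and $c>0$ depends only on $d$.

If $\theta$ and $\theta'$ differ only at $(B,z)$, drive both equations by the same noise. The two data sets coincide unless some path under $\theta$ jumps from $B$ with mark $z$. Summed over $(B,z)$, these probabilities are at most the expected total number of jumps, which is $N\le K/2$.

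Average the two-point testing bound over $\theta$ and sum over coordinates, as in Assouad's lemma (Tsybakov, 2009, Chapter 2). This gives $\max_\theta\mathbb E\,\mathrm{Ham}(\widehat\theta,\theta)\ge(K-N)/2\ge K/4$ for every $\widehat\theta$. Choose $\widehat\theta$ so that $\mathbf P_{\widehat\theta}$ is closest to $\widehat{\mathbf P}$. Then $\mathcal W(\mathbf P_{\widehat\theta},\mathbf P_\theta)\le2\mathcal W(\widehat{\mathbf P},\mathbf P_\theta)$, and (15) gives a risk of at least $c/(8q)$.

*(i) The term $\sqrt\Delta/\log N$.* Now let $q=\lceil\log_2(2N)\rceil$, $u=\sqrt\Delta/q$ and $\gamma(x,z)=z$. Let $\nu_+$ put mass $2^{1-q}\binom qi$ at $(2+iu)\mathbf e_1$ for even $i\in\{0,\dots,q\}$, and let $\nu_-$ do the same for odd $i$. Taking $\Gamma=\{0\}\cup\mathrm{supp}\,\nu_+$ gives
$$\mathcal W(\mathbf P_+,\mathbf P_-)\ge(1-e^{-1})\,u/3 .$$

The function $\varphi_\Delta*(\nu_+-\nu_-)$ is $2^{1-q}$ times a $q$-th finite difference of $\varphi_\Delta$ with step $u$. The $q$-th Hermite polynomial has second Gaussian moment $q!$, so
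$$\|\varphi_\Delta*(\nu_+-\nu_-)\|_{L^1}\le2^{1-q}u^q\|\partial_1^q\varphi_\Delta\|_{L^1}\le2^{1-q}q^{-q}\sqrt{q!}\le2^{1-q}.$$
Condition on the number of jumps in one increment, which has mean $\Delta$, and exchange them one at a time. The two increment laws are then within $\Delta2^{-q}$ in total variation. The $NM$ increments are independent, so the data laws are within $N2^{-q}\le\frac12$. The two-point bound gives a risk of at least a constant times $u$. Together with the previous bound, this proves (i).

(ii) Repeat the first construction with cubes of side $1/q$ in $[\frac12,1]\times[0,1]^d$, where $q$ is the least even integer with $K=q^{2d+1}/2\ge2N$. The functional, now built from $\Gamma_\theta(t,\omega_{t-})$, is 4-Lipschitz. The sub-density $e^{-t}\varphi_t(x)$ is bounded below on this set. Inequality (15) then holds with $q^{-2d-2}$, and the risk is again at least a constant times $1/q$.

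(iii) Take $X=X_0+W$ with $\mu_0$ arbitrary on $[0,1]^d$. The data amount to $N$ draws from $\mu_0$ and independent noise, and evaluation at time $0$ is 1-Lipschitz for $\rho$. The claim follows from the minimax lower bound $c_dN^{-1/\max(d,2)}$ for estimating a law on $[0,1]^d$ in 1-Wasserstein distance (Singh and Póczos, 2018). ∎

**Proof of Proposition 3.10.** In model $j$, the first coordinate solves $dX=a_j(X)^{-1/2}dW$ with $a_j(x)=1+\frac12\cos(2^jx)$. The other coordinates are independent Brownian motions. Let $P^{(j)}$ be the law of the observed path.

In the variable $u_j(x)=\int_0^xa_j$, which is uniformly bi-Lipschitz, the generator is $\frac12\partial_u(a_j\partial_u)$. The transition density of the first coordinate over time $\Delta$ is therefore $p_j(x,y)\,a_j(y)$, where $p_j$ is a divergence-form heat kernel composed with $u_j$. By Aronson (1967) and Nash (1958), the $p_j$ satisfy a common Gaussian upper bound and are equicontinuous.

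The family $\{p_j(0,\cdot)\}$ is thus relatively compact in $L^1$, and its Fourier transforms vanish at infinity uniformly in $j$. Expanding products of cosines gives $\int p_j(0,y)\,dy\to1$ and
$$\mathbb E_j\cos(2^iX^1_\Delta)=\tfrac14\mathbf 1\{i=j\}+o(1)\qquad\text{as }\min(i,j)\to\infty .$$
Hence $\mathrm{TV}(P^{(i)},P^{(j)})\ge1/10$ for all distinct $i,j$ beyond some index.

For these $j$, the events $\{\mathrm{TV}(\widehat P,P^{(j)})<1/20\}$ are disjoint. By the Gaussian bound, all the data laws are at most one finite measure. The probabilities of these events under their own models are therefore summable, and one of them is at most $\frac12$. For that model, Pinsker's inequality gives $\mathbb E\,\mathrm{KL}\ge\frac12\cdot2\cdot(1/20)^2=1/400$. ∎
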